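# A QUADRATICALLY CONVERGENT METHOD WITH DOUBLY LOGARITHMIC COMPLEXITY FOR A CLASS OF NON-LIPSCHITZIAN COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem for $F(x)=Mx+Bx^p+q$, where $M$ is a $P_0$-matrix, $B$ is a positive diagonal matrix, and $0<p<1$. Zhou, Caccetta, and Teo stated that their smoothing Newton method converges quadratically for this problem. We show that its order can be exactly $1/p$ when $p>1/2$, and we give a method that converges globally at a linear rate and locally at a Q-quadratic rate for every $p$ and $q$. It reduces the error by a factor $\varepsilon$ with at most $\log_2\log_2(1/\varepsilon)+K$ linear systems. For fixed $M$, $B$, and $p$, one constant $K$ serves all $q$ and all starting points in a bounded set, however degenerate the solution is. If $M$ is a $P$-matrix, then $O(n\log\log(1/\varepsilon))+K(M)$ linear systems suffice for all $B$, $p$, $q$, and starting points. This last bound extends to other diagonal nonlinearities that satisfy a curvature condition. Over that larger class, its leading term is optimal up to a constant factor among deterministic methods that make boundedly many evaluations per coordinate in each round.

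**Key words.** complementarity problems, non-Lipschitzian functions, smoothing Newton method, quadratic convergence, iteration complexity

**AMS subject classifications.** 90C33, 65H10, 65Y20

## 1. Introduction

Let $M$ be an $n\times n$ matrix, let $q\in\mathbb R^n$, and let $f_1,\dots,f_n:\mathbb R_+\to\mathbb R_+$ be continuous nondecreasing functions with $f_i(0)=0$. Put
$$F(x)=Mx+f(x)+q,\qquad f(x)=[f_1(x_1),\dots,f_n(x_n)]^T .$$
The nonlinear complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
Our main interest is the *power case*
$$f_i(x_i)=B_ix_i^p,\qquad B_i>0,\quad 0<p<1, \tag{1.2}$$
in which $F$ fails to be Lipschitz continuous on the boundary of the orthant.

*Example 1.* Discretizing the reaction-diffusion equation $-\Delta u+\lambda u^p=0$, $u\ge0$, leads to (1.1)–(1.2); see [1, 2]. The concentration $u$ may vanish on an open set, and there $\Delta u$ vanishes too. One must therefore expect indices at which both $x_i$ and $F_i(x)$ are zero or very small. We call such solutions degenerate or nearly degenerate.

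Recall that $M$ is a $P$-matrix if all its principal minors are positive, and a $P_0$-matrix if they are all nonnegative. In the latter case every $x\ne0$ has an index $i$ with $x_i\neq0$ and $x_i(Mx)_i\ge0$ [8].

Chen [6] removed the singularity of $x^p$ by a change of variables and obtained superlinear convergence for a related equation with $M$ symmetric positive definite. Alefeld and Chen [1] gave a linearly convergent regularized projection method for $H$-matrices with positive diagonals. The closest earlier work is that of Zhou, Caccetta, and Teo [21], who applied an inexact form of the smoothing Newton method of [14] in the variable $x^p$. Their main result [21, Theorems 3.1–3.3] asserts global and Q-quadratic convergence in the power case for every $P_0$-matrix. It gives no bound on the number of iterations. Moreover, the proof of the rate needs $\max\{0,s\}^{1/p}$ to be strongly semismooth at zero, which is false for $p>1/2$. In section 4 we show that the asserted rate can then fail.

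Among general methods, the semismooth\* Newton method has local and semilocal convergence theories [10, 17]. Interior-point methods for nonlinear complementarity problems have complexity bounds polynomial in $n$, $\log(1/\varepsilon)$, and a condition number under scaled smoothness conditions [11]. The local quadratic rate in [12] requires strict complementarity. Global bounds of order $\log\log(1/\varepsilon)$ are known for certain equations in one variable [15, 20].

We propose a method that solves at most two linear systems per iteration, both inexactly, and only one in all sufficiently late iterations. In the power case it has the following properties.

1. If $M$ is a $P_0$-matrix, it converges globally at an R-linear rate and locally at a Q-quadratic rate, for every $p$ and $q$ (Theorem 3.1).
2. If $M$ is a $P$-matrix, it reduces the error by a factor $\varepsilon\le 1/4$ within
$$(4n+2)\log_2\log_2(1/\varepsilon)+Cn\,\chi(M)^2\log_2(2n\chi(M))$$
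iterations, where $C$ is an absolute constant and $\chi(M)$ is the condition number (2.5). This bound does not involve $B$, $p$, $q$, or the starting point (Theorem 3.2).
3. If $M$ is a $P_0$-matrix, then $\log_2\log_2(1/\varepsilon)+K$ linear systems suffice, where $K$ depends only on $M$, $B$, $p$, and a bound on $q$ and the starting point (Theorem 3.3).

The last two properties do not follow from the first, because the constant in the Q-quadratic estimate deteriorates as a component of the solution approaches zero. Their proofs use the fact that the method can slow down only near $2n+1$ critical scales of the error. This way of counting is inspired by the analysis of Vavasis and Ye [19] for linear programming. The first two properties are proved for more general $f$, under the assumptions of section 2.

Section 2 rewrites (1.1) as a Lipschitzian equation. Section 3 contains the algorithm and its analysis, section 4 gives lower bounds, and section 5 concludes.

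Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $\log$ means $\log_2$, and $s_+=\max\{0,s\}$. We write $\mu=1+\|M\|$. Arithmetic and function evaluations are assumed to be exact.

## 2. An equivalent formulation

Define
$$\Gamma_i=\{(0,w):w\le0\}\cup\{(x,f_i(x)):x\ge0\},\qquad \mathcal K=\{(\alpha,\beta)\in[0,1]^2:\alpha+\beta\ge1\}.$$
A vector $x$ solves (1.1) if and only if $(x_i,-(Mx+q)_i)\in\Gamma_i$ for all $i$. We therefore parametrize these curves.

**Definition 2.1.** A *chart* for $f_i$ consists of a Lipschitzian bijection $\gamma_i=(a_i,b_i):\mathbb R\to\Gamma_i$ with $\gamma_i(0)=0$ and a finite set $\Sigma_i\ni0$. Outside $\Sigma_i$, the derivative $\gamma_i'$ must exist, be locally Lipschitzian, and take values in $\mathcal K$. For $\xi\in\Sigma_i$, we let $\gamma_i'(\xi)$ be a fixed cluster value of $\gamma_i'(s)$ as $s\to\xi$. The chart has *curvature bound* $\Lambda\ge1$ if
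$$\|\gamma_i''(s)\|\le\frac{\Lambda}{\operatorname{dist}(s,\Sigma_i)}\quad\text{for almost every }s. \tag{2.1}$$

Both components of a chart are nondecreasing, and $\gamma_i(s)=(0,s)$ for $s\le0$. We put $m=\sum_i|\Sigma_i|$.

In the power case we switch variables at the point where $f_i'=1$, in the manner of Brenner and Cancès [3]. Let $\bar x_i=(pB_i)^{1/(1-p)}$ and $\bar w_i=B_i\bar x_i^p=\bar x_i/p$, and set
$$\gamma_i(s)=\begin{cases}\big((s_+/B_i)^{1/p},\ s\big),&s\le\bar w_i,\\[2pt] \big(x,\ B_ix^p\big)\ \text{ with }x=\bar x_i+s-\bar w_i,&s\ge\bar w_i,\end{cases}\qquad \Sigma_i=\{0,\bar w_i\}. \tag{2.2}$$
This chart is used whenever we speak of the power case. Including $\bar w_i$ in $\Sigma_i$ makes the curvature bound independent of $p$.

**Proposition 2.1.** *For all $B_i>0$ and $p\in(0,1)$, formula (2.2) defines a chart with curvature bound $\Lambda=1$. Moreover,*
$$\|\gamma_i'(s)-\gamma_i'(s')\|\le\frac{|s-s'|^{1-p}}{pB_i}\qquad(s,s'\in\mathbb R). \tag{2.3}$$

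*Proof.* Drop the index and let $r=1/p-1$. Differentiation gives
$$a'(s)=\min\{1,s_+/\bar w\}^r,\qquad b'(s)=\big(1+(s-\bar w)_+/\bar x\big)^{p-1}.$$
Both numbers lie in $[0,1]$ and one of them equals $1$, so $\gamma'(s)\in\mathcal K$.

For $s<0$ we have $\gamma''=0$. For $s>\bar w$ we have $\|\gamma''(s)\|\le1/(\bar x+s-\bar w)\le 1/(s-\bar w)$. For $s=u\bar w$ with $0<u<1$, we have $\|\gamma''(s)\|=ru^{r-1}/\bar w$. If $r\le1$, this is at most $1/s$. If $r\ge1$, convexity gives $ru^{r-1}(1-u)\le1-u^r\le1$, so it is at most $1/(\bar w-s)$. This proves (2.1).

Let $h=|s-s'|/\bar x$. The right side of (2.3) is $h^{1-p}$, so we may assume $h<1$. Between $s$ and $s'$, the function $b'$ changes by at most $h$. The function $a'$ changes by at most $(ph)^r$ if $r\le1$, and by at most $rph\le h$ if $r\ge1$. Since $r\ge1-p$, each of these bounds is at most $h^{1-p}$. $\square$

Every $f_i$ whose derivative is locally Lipschitzian on $(0,\infty)$ has a chart, whatever its behavior at zero. Indeed, Minty's parametrization [13], defined by $a_i(s)+b_i(s)=s$, satisfies $\gamma_i'=(1,f_i')/(1+f_i')$ for $s>0$, and we may take $\Sigma_i=\{0\}$. For this chart, (2.1) reads
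$$(x+f_i(x))|f_i''(x)|\le\Lambda(1+f_i'(x))^3.$$

From now on a chart is fixed for each $f_i$, and we make the following assumption.

**Assumption A.** Either (a) $M$ is a $P$-matrix, or (b) $M$ is a $P_0$-matrix, each $f_i$ is unbounded, and each $b_i'$ is bounded away from zero on bounded sets.

In the power case, Assumption A holds for every $P_0$-matrix.

Let $a(z)$ and $b(z)$ have components $a_i(z_i)$ and $b_i(z_i)$. We use the following variant of Robinson's normal map [16]:
$$E(z)=Ma(z)+b(z)+q .$$
The map $z\mapsto x=a(z)$ is a bijection from the zeros of $E$ onto the solutions of (1.1). Also, for any $z$ and $x=a(z)$,
$$\|\min\{x,F(x)\}\|\le\|E(z)\|. \tag{2.4}$$
Indeed, $F_i(x)=E_i(z)$ if $z_i\ge0$, while $x_i=0$ and $F_i(x)\ge E_i(z)$ if $z_i<0$.

For $\sigma=((\alpha_i,\beta_i))_{i=1}^n\in\mathcal K^n$, put
$$V(\sigma)=M\operatorname{diag}(\alpha)+\operatorname{diag}(\beta).$$
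Then $\|V(\sigma)\|\le\mu$. We write $E'(z)$ for $V(\sigma)$ with $\sigma_i=\gamma_i'(z_i)$. Let $\mathcal K_i(R)$ be the closed convex hull of $\{\gamma_i'(s):|s|\le R\text{ or }s\in\Sigma_i\}$, and define
$$\chi_R=\mu\max\{\|V(\sigma)^{-1}\|:\sigma_i\in\mathcal K_i(R)\text{ for all }i\}.$$
For a $P$-matrix we also define
$$\chi(M)=\mu\max_{d\in[0,1]^n}\|(I-\operatorname{diag}(d)+M\operatorname{diag}(d))^{-1}\|. \tag{2.5}$$
The maximum in (2.5) is a column version of the error bound constant of Chen and Xiang [7].

**Lemma 2.1.** *Under Assumption A, $1\le\chi_R<\infty$ for all $R>0$. In case (a), $\chi_R\le\chi(M)<\infty$. Furthermore,*
$$\frac{\mu}{\chi_R}\|z-z'\|\le\|E(z)-E(z')\|\le\mu\|z-z'\|, \tag{2.6}$$
*where the left inequality holds for $\|z\|,\|z'\|\le R$ and the right one holds everywhere.*

*Proof.* Expansion by columns gives
$$\det V(\sigma)=\sum_{J\subseteq\{1,\dots,n\}}\det(M_{JJ})\prod_{i\in J}\alpha_i\prod_{i\notin J}\beta_i,$$
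and every term is nonnegative. In case (a), the term with $J=\{i:\alpha_i>0\}$ is positive for every $\sigma\in\mathcal K^n$. In case (b), the term with $J=\emptyset$ is positive when $\sigma_i\in\mathcal K_i(R)$ for all $i$. The maxima are therefore finite by compactness, and $\chi_R\ge1$ because $\|V(\sigma)\|\le\mu$.

With $d_i=\alpha_i/(\alpha_i+\beta_i)$ we have
$$V(\sigma)=(I-\operatorname{diag}(d)+M\operatorname{diag}(d))\operatorname{diag}(\alpha+\beta).$$
Since $\alpha_i+\beta_i\ge1$, this gives $\chi_R\le\chi(M)$ in case (a). Finally, $E(z)-E(z')=V(\sigma)(z-z')$, where $\sigma_i$ is the mean of $\gamma_i'$ between $z_i$ and $z_i'$. This yields (2.6). $\square$

The next proposition extends [21, Propositions 2.3 and 3.1] and uses the same index argument.

**Proposition 2.2.** *Under Assumption A, $\|Ma(z)+b(z)\|\to\infty$ as $\|z\|\to\infty$, and $E$ has exactly one zero $z^*$. Hence $x^*=a(z^*)$ is the unique solution of (1.1).*

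*Proof.* In case (a), the first claim follows from Lemma 2.1. In case (b), suppose that $\|z^j\|\to\infty$ while $E(z^j)$ stays bounded. Pass to a subsequence on which $z_i^j\to+\infty$ for $i$ in some set $J$ and the other components are bounded above. Then $a_i(z_i^j)$ is bounded for $i\notin J$.

If $J=\emptyset$, then $a(z^j)$ is bounded and $b(z^j)$ is unbounded, a contradiction. If $J\ne\emptyset$, then $a_i(z_i^j)$ and $b_i(z_i^j)$ tend to $+\infty$ for $i\in J$. As $M_{JJ}$ is a $P_0$-matrix, some $i\in J$ satisfies $(M_{JJ}a_J(z^j))_i\ge0$ for infinitely many $j$. Along these $j$ we get $E_i(z^j)\to\infty$, again a contradiction.

The range of $E$ is thus closed. By (2.6), $E$ is injective, so its range is also open by invariance of domain. Hence $E$ is a bijection of $\mathbb R^n$. $\square$

We smooth $E$ by averaging. For $t\ge0$, let
$$(a_i^t,b_i^t)(s)=\frac12\int_{-1}^1\gamma_i(s+tu)\,du,\qquad E_t(z)=Ma^t(z)+b^t(z)+q,$$
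so that $E_0=E$.

**Lemma 2.2.** *For all $z,d\in\mathbb R^n$, $t>0$, and $t'\ge0$,*
$$\|E_t(z)-E_{t'}(z)\|\le\frac\mu2|t-t'|,\qquad \|E_t(z+d)-E_t(z)-E_t'(z)d\|\le\frac{\mu\|d\|^2}{4t}. \tag{2.7}$$
*If Assumption A holds and $\|z\|+t\le R$, then $\|E_t'(z)^{-1}\|\le\chi_R/\mu$.*

*Proof.* The first estimate holds because $\gamma_i$ has Lipschitz constant $1$ and $\frac12\int_{-1}^1|u|\,du=\frac12$. The derivative of $(a_i^t,b_i^t)$ at $s$ is $(\gamma_i(s+t)-\gamma_i(s-t))/(2t)$. It has Lipschitz constant $1/(2t)$, since $\mathcal K$ has diameter $1$, and it belongs to $\mathcal K_i(R)$ when $|s|+t\le R$. The other two claims follow. $\square$

## 3. A quadratically convergent algorithm

Each iteration first moves those coordinates that are close to $\Sigma_i$ onto $\Sigma_i$ and tries a Newton step from the resulting point. If the trial fails, a damped smoothing Newton step is taken.

**Algorithm 3.1.**

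**Step 0.** Take any $z^0\in\mathbb R^n$. Set $t_0=2\|E(z^0)\|/\mu$ and $k=0$.

**Step 1.** If $t_k=0$, stop. For each $i$, let $\xi_i$ be a point of $\Sigma_i$ nearest to $z_i^k$, and put
$$y_i=\begin{cases}\xi_i,&|z_i^k-\xi_i|\le(k+1)t_k,\\ z_i^k,&\text{otherwise.}\end{cases}$$

**Step 2.** Find $\hat z$ with
$$\|E(y)+E'(y)(\hat z-y)\|\le\mu t_k^2/t_0, \tag{3.1}$$
and put $\hat t=2\|E(\hat z)\|/\mu$. If $\hat t\le t_k/2$, accept the trial: set $(t_{k+1},z^{k+1})=(\hat t,\hat z)$ and go to Step 4.

**Step 3.** Find $d$ with
$$\|E_{t_k}(z^k)+E_{t_k}'(z^k)d\|\le\mu t_k/2. \tag{3.2}$$
Let $\lambda$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$\|E_{t'}(z^k+\lambda d)\|\le\mu t',\qquad\text{where }t'=(1-\lambda/6)t_k. \tag{3.3}$$
Set $(t_{k+1},z^{k+1})=(t',z^k+\lambda d)$.

**Step 4.** Increase $k$ by one and return to Step 1.

*Remark 1.* (a) Step 3 is a noninterior path-following step of the kind studied by Burke and Xu [4] and by Chen and Xiu [5], who also combine it with a fast step. Step 1 is an identification rule in the spirit of Facchinei, Fischer, and Kanzow [9]. The radius $(k+1)t_k$ is much smaller than the customary square root of the residual, and the proof of Theorem 3.2 depends on this.

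(b) The algorithm uses neither $\chi_R$ nor $\Lambda$. In the power case, $E$, $E_t$, and their derivatives have closed forms. Both coefficient matrices have the off-diagonal sparsity of $M$.

(c) If the algorithm stops, then $z^k=z^*$. We then set $z^j=z^*$ and $t_j=0$ for all $j\ge k$. In the proofs we assume $t_0>0$.

For the analysis, let
$$R=t_0+\max\{\|z\|:\|E(z)\|\le3\|E(z^0)\|\},$$
and let $\chi$ be any number with $\chi\ge\chi_R$. By Proposition 2.2, one value of $\chi$ serves all $(q,z^0)$ in a bounded set. If $M$ is a $P$-matrix, we may always take $\chi=\chi(M)$. We write
$$e_k=\|z^k-z^*\|,\qquad x^k=a(z^k),\qquad \ell_k=\log(t_0/t_k)\in[0,\infty].$$
Note that $x^k\ge0$ and $\|x^k-x^*\|\le e_k$.

**Lemma 3.1.** *Under Assumption A, Algorithm 3.1 is well defined, and for all $k$,*
$$\|E(z^k)\|\le\tfrac32\mu t_k,\qquad e_k\le2\chi t_k,\qquad t_{k+1}\le\Big(1-\frac1{27\chi^2}\Big)t_k. \tag{3.4}$$
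*In particular, $\ell_{k+1}\ge\ell_k+1/(27\chi^2)$.*

*Proof.* We show by induction that $t_k\le t_0$ and $\|E_{t_k}(z^k)\|\le\mu t_k$. By (2.7), this is true at the start and after each accepted trial.

Assume that it holds at iteration $k$, and write $t=t_k>0$. By (2.7),
$$\|E(z^k)\|\le\tfrac32\mu t\le3\|E(z^0)\|.$$
Hence $\|z^k\|+t\le R$, and (2.6) gives $e_k\le2\chi t$. The matrices in (3.1) and (3.2) have inverses of norm at most $\chi/\mu$, so both conditions can be met.

In Step 3 we have $\|d\|\le\frac32\chi t$. For $0<\lambda\le1$, (2.7) and (3.2) give
$$\|E_{t'}(z^k+\lambda d)\|\le\mu t\Big(1-\frac\lambda2+\frac9{16}\chi^2\lambda^2+\frac\lambda{12}\Big).$$
The right side is at most $\mu t(1-\lambda/6)$ when $\lambda\le4/(9\chi^2)$. The line search therefore ends with $\lambda\ge2/(9\chi^2)$. This proves the last inequality of (3.4), which is clear for an accepted trial, and (3.3) completes the induction. $\square$

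The error of the trial at iteration $k$ is governed by the remainders
$$T_i=\gamma_i(y_i)+\gamma_i'(y_i)(z_i^*-y_i)-\gamma_i(z_i^*)\in\mathbb R^2 .$$

**Lemma 3.2.** *Under Assumption A,*
$$\hat t\le2\chi\Big(\max_i\|T_i\|+t_k^2/t_0\Big). \tag{3.5}$$

*Proof.* Since $E(z^*)=0$, we have $\|E(y)+E'(y)(z^*-y)\|\le\mu\max_i\|T_i\|$. Together with (3.1) and $\|E'(y)^{-1}\|\le\chi/\mu$, this gives
$$\|\hat z-z^*\|\le\chi\Big(\max_i\|T_i\|+t_k^2/t_0\Big).$$
By (2.6), $\hat t\le2\|\hat z-z^*\|$. $\square$

We now come to the main estimate. Define the set of *critical levels*
$$\mathcal L=\{0\}\cup\Big\{\log\frac{t_0}{|z_i^*-\xi|}:\ 1\le i\le n,\ \xi\in\Sigma_i,\ \xi\ne z_i^*\Big\},$$
and let $g_k=\operatorname{dist}(\ell_k,\mathcal L)$. The set $\mathcal L$ is unknown to the algorithm, but it has at most $m+1$ elements. Away from these levels, a trial advances $\ell_k$ by nearly $g_k$.

**Lemma 3.3.** *Suppose that Assumption A holds and that the charts have curvature bound $\Lambda$. If $t_k>0$ and $3\chi\le k+1\le2^{g_k-1}$, then*
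$$\hat t\le10\Lambda\chi^3\,2^{-g_k}\,t_k .$$

*Proof.* Write $t=t_k$ and $G=2^{g_k}$, so that $G\ge2(k+1)\ge6\chi$. Fix $i$. By the definition of $g_k$, each $\xi\in\Sigma_i$ is either *close*, meaning $|z_i^*-\xi|\le t/G$, or *remote*, meaning $|z_i^*-\xi|\ge Gt$. By (3.4), a close point satisfies
$$|z_i^k-\xi|\le2\chi t+t/G\le(k+1)t .$$
A remote point satisfies, for every $s$ between $z_i^k$ and $z_i^*$,
$$|s-\xi|\ge(G-2\chi)t>Gt/2\ge(k+1)t. \tag{3.6}$$

If $\Sigma_i$ contains a close point, it follows that Step 1 chooses a close point as $y_i$. Since $\mathcal K$ has diameter $1$,
$$\|T_i\|\le|z_i^*-y_i|\le t/G .$$
Otherwise $y_i=z_i^k$, and (2.1) and (3.6) give
$$\|T_i\|\le\frac12\cdot\frac{2\Lambda}{Gt}\,(2\chi t)^2=\frac{4\Lambda\chi^2t}{G}.$$
Finally, $t/t_0\le1/G$ because $0\in\mathcal L$. Substituting these bounds in (3.5) proves the lemma. $\square$

**Theorem 3.1.** *Suppose that Assumption A holds; this includes the power case with any $P_0$-matrix and any $p\in(0,1)$. Then, for every $q$ and $z^0$,*
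$$\|x^k-x^*\|\le e_k\le4\chi\Big(1-\frac1{27\chi^2}\Big)^ke_0\qquad(k\ge0).$$
*Step 3 is executed only finitely often, and $e_{k+1}=O(e_k^2)$.*

*Proof.* The first claim follows from (3.4), since $t_0\le2e_0$ by (2.6). For the rest, suppose that the algorithm does not stop.

We have $(k+1)t_k\to0$, and $e_k\le(k+1)t_k$ for large $k$. Hence, for large $k$, Step 1 gives $y_i=z_i^*$ if $z_i^*\in\Sigma_i$, and $y_i=z_i^k$ otherwise. In the first case $T_i=0$. In the second, $\gamma_i'$ is Lipschitzian near $z_i^*$, so $T_i=O(t_k^2)$.

By (3.5), $\hat t=O(t_k^2)$, and all late trials are accepted. After an accepted trial, $t_k\le2e_k$ by (2.6). Thus $e_{k+1}\le2\chi t_{k+1}=O(t_k^2)=O(e_k^2)$. $\square$

For $0<\varepsilon\le1/4$, we call $z^k$ *$\varepsilon$-accurate* if
$$e_k\le\varepsilon e_0\qquad\text{and}\qquad\|E(z^k)\|\le\varepsilon\|E(z^0)\|.$$
When $z^0=0$, this implies $\|\min\{x^k,F(x^k)\}\|\le\varepsilon\|q\|$ by (2.4). By (3.4) and $t_0\le 2e_0$, the point $z^k$ is $\varepsilon$-accurate whenever
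$$\ell_k\ge D:=\log(4\chi/\varepsilon). \tag{3.7}$$
Since $u+v\le uv$ for $u,v\ge2$, we also have
$$\log D\le\log\log(1/\varepsilon)+\log\log(4\chi). \tag{3.8}$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If Assumption A holds and the charts have curvature bound $\Lambda$, then $z^k$ is $\varepsilon$-accurate for all*
$$k\ge2(m+1)\log\log(1/\varepsilon)+Cm\chi^2\log(2m\Lambda\chi). \tag{3.9}$$
*In the power case with a $P$-matrix $M$, this holds with $m=2n$, $\Lambda=1$, and $\chi=\chi(M)$, for all $B$, $p$, $q$, and $z^0$.*

*Proof.* Let $N\ge1$ be the first index with $\ell_N\ge D$. By (3.7), it suffices to bound $N$. Put
$$W=\log(20\Lambda\chi^3N)>4 .$$
We divide the indices $k<N$ into three groups.

(i) There are fewer than $3\chi$ indices with $k+1<3\chi$.

(ii) If $g_k<W+1$, then $\ell_k$ lies in one of at most $m+1$ intervals of length $2W+2$. By Lemma 3.1, each interval accounts for at most
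$$27\chi^2(2W+2)+1\le70\chi^2W$$
indices.

(iii) For every remaining index, $2^{g_k}\ge40\Lambda\chi^3N$. Lemma 3.3 applies, the trial is accepted, and
$$\ell_{k+1}\ge\ell_k+g_k-W. \tag{3.10}$$
Assign $k$ to a level $v\in\mathcal L$ nearest to $\ell_k$. Then $v\ge0$, since $0\in\mathcal L$. We count the indices assigned to a fixed $v$.

If $\ell_k<v$, then (3.10) gives $\ell_{k+1}\ge v-W$. No later index of group (iii) can have its level below $v$, so this occurs at most once.

If $\ell_k>v$, then $1\le\ell_k-v-W<D$, and (3.10) gives
$$\ell_{k+1}-v-W\ge2(\ell_k-v-W).$$
As $\ell_k$ is increasing, this occurs at most $1+\log D$ times.

Adding the three groups, we obtain
$$N\le3\chi+(m+1)\big(70\chi^2W+2+\log D\big).$$
Let $A=70(m+1)\chi^2$. The inequality $\log u\le u$ gives $A\log N\le A\log(2A)+N/2$. Therefore
$$N\le2(m+1)\log D+6\chi+4(m+1)+2A\log(40\Lambda\chi^3A).$$
With (3.8), this proves (3.9). The last assertion follows from Proposition 2.1 and Lemma 2.1. $\square$

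When $B$ and $p$ are fixed, the Hölder estimate (2.3) lets us reduce the coefficient of $\log\log(1/\varepsilon)$ to one.

**Theorem 3.3.** *Consider the power case with a $P_0$-matrix $M$, and let $\rho>0$. There is a constant $K=K(M,B,p,\rho)$ such that the following holds whenever $\|q\|\le\rho$, $\|z^0\|\le\rho$, and $0<\varepsilon\le1/4$. After solving at most*
$$\log\log(1/\varepsilon)+K$$
*linear systems, Algorithm 3.1 reaches an $\varepsilon$-accurate iterate, and all later iterates are $\varepsilon$-accurate.*

*Proof.* Choose one $\chi$ for all these data, and note that $t_0\le4\rho$. Every constant below depends only on $M,B,p,\rho$. We need only consider indices with $t_k>0$.

Put $\tau=1-p$ and $H=(4\rho)^\tau/(p\min_iB_i)$. By (2.3), $\|T_i\|\le|y_i-z_i^*|^{1+\tau}/(pB_i)$. By Step 1 and (3.4), $|y_i-z_i^*|\le(k+1+2\chi)t_k$. Thus (3.5) yields
$$\hat t/t_k\le2\chi\big[H(k+1+2\chi)^2+1\big]2^{-\tau\ell_k}.$$
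Since $\ell_k\ge k/(27\chi^2)$, there is a constant $k_1$ such that, for $k\ge k_1$,
$$\hat t/t_k\le2^{-\tau\ell_k/2}\le\tfrac12,\qquad 3\chi\le k+1\le2^{\ell_k/2-1}. \tag{3.11}$$
Hence every trial from iteration $k_1$ on is accepted. With $\theta=1+\tau/2$, we have
$$\ell_{k_1}\ge1,\qquad\ell_{k+1}\ge\theta\ell_k\quad(k\ge k_1). \tag{3.12}$$

For $k\ge k_1$, define the loss relative to exact doubling by
$$\eta_k=\max\Big\{0,\,1-\frac{\ell_{k+1}}{2\ell_k}\Big\}\in[0,\tfrac12].$$
We claim that $\sum_k\eta_k$ is bounded by a constant.

Call $k$ *exceptional* if $\mathcal L$ meets $(\ell_k/2,2\ell_k)$. By (3.12), each level makes at most $1+2/\log\theta$ indices exceptional. There are at most $2n+1$ levels, so the exceptional indices contribute a bounded amount.

If $k$ is not exceptional, let $v_k$ be the largest element of $\mathcal L\cap[0,\ell_k/2]$. Then $g_k=\ell_k-v_k\ge\ell_k/2$. By (3.11), Lemma 3.3 applies with $\Lambda=1$. Writing $c=\log(10\chi^3)$, we get
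$$\ell_{k+1}\ge2\ell_k-v_k-c,\qquad\text{so}\qquad\eta_k\le\frac{v_k+c}{2\ell_k}.$$
The geometric growth (3.12) gives, for every $v\ge0$,
$$\sum_{k\ge k_1}\frac1{\ell_k}\le\frac\theta{\theta-1},\qquad\sum_{k\ge k_1,\ \ell_k\ge2v}\frac v{\ell_k}\le\frac\theta{\theta-1}.$$
Summing the second inequality over the nonnegative levels proves the claim. Let $S$ be the resulting bound on $\sum_k\eta_k$.

Since $1-\eta\ge4^{-\eta}$ on $[0,\frac12]$, it follows that
$$\ell_k\ge2^{\,k-k_1-2S}\qquad(k\ge k_1).$$
Thus (3.7) holds for $k\ge k_1+2S+\log D$. The first $k$ iterations solve at most $k+k_1$ linear systems, and (3.8) finishes the proof. $\square$

## 4. Lower bounds

We first show that the method of [21] does not have the properties proved above.

*Example 2.* Take $n=1$, $M=B=1$, and $q=0$, so that $F(x)=x+x^p$ and $x^*=0$. In this example and in Proposition 4.1, $(t,z)$ denotes the variables of [21], for which $x=z_+^{1/p}$. Put
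$$r=1/p,\qquad\phi(t,z)=\tfrac12\big(z+\sqrt{z^2+4t^2}\big),\qquad h=\phi^r .$$
The equation solved in [21] is $(t,z+h(t,z))=0$, with merit function $\psi=t^2+(z+h)^2$. Suppose that the linear systems are solved exactly. By Euler's identity $th_t+zh_z=rh$, the full step of [21, Algorithm 3.1] leads to
$$t^+=\bar c\min\{1,\psi\},\qquad z^+=\frac{(r-1)h-h_tt^+}{1+h_z}, \tag{4.1}$$
where $\bar c\in(0,\frac12)$ is a parameter. This step is accepted if $\psi(t^+,z^+)\le\bar\theta\psi(t,z)$, for a fixed $\bar\theta\in(0,1)$. Otherwise a shorter step along the same segment is taken. The variable $t$ stays in a fixed interval $(0,\bar t\,]$.

**Proposition 4.1.** *In Example 2, the following statements hold for every admissible choice of the parameters of [21].*

(i) *Let $1/2<p<1$. From every starting point, the errors $\varrho_k=\|(t^k,z^k)\|$ tend to zero, and $\varrho_{k+1}/\varrho_k^{1/p}$ stays between two positive constants for large $k$. In particular, the convergence is not quadratic.*

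(ii) *Let $0<p<1$. There is $c_p>0$ such that, for each $\varepsilon\in(0,1)$ and all sufficiently large $z^0$, at least $c_p\log(1/\varepsilon)$ iterations are needed to reach $x^k\le\varepsilon x^0$.*

*Proof.* (i) The merit values decrease, and by [21, Theorem 3.1] some accumulation point of the iterates solves the equation. Hence $\psi\to0$ along the iterates. Since $z+h$ has slope at least one in $z$, we have $|z|\le|z+h|+t^r$, and so $\varrho_k\to0$.

Write $\varrho=\|(t,z)\|$. Near the origin, $h=O(\varrho^r)$, and $h_t,h_z$ are nonnegative and $O(\varrho^{r-1})$. Thus $\psi$ is of exact order $\varrho^2$. By (4.1), $t^+=O(\varrho^2)$ and $z^+=O(\varrho^r)$, so the full step is eventually accepted. Also $z^+\ge-h_tt^+\ge-t^+$ near the origin.

The late iterates therefore lie in the cone $\{t\ge0,\ z\ge-t\}$. On this cone $\phi$ is continuous, homogeneous of degree one, and positive except at the origin. Hence $h\ge c\varrho^r$ there for some $c>0$. Since $h_tt^+=O(\varrho^{r+1})$, formula (4.1) shows that $z^+$ is of exact order $\varrho^r$. As $r<2$, the claim follows.

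(ii) By (4.1), $z^+/z\to(r-1)/r=1-p$ as $z\to+\infty$, uniformly for $t\in(0,\bar t\,]$. So there is $Z>0$ such that $z^k\ge Z$ implies $z^{k+1}\ge(1-p)^2z^k$, whatever the step length. If $z^0\ge Z\varepsilon^{-p}$, the first $k$ with $z^k\le\varepsilon^pz^0$ therefore satisfies $(1-p)^{2k}\le\varepsilon^p$. $\square$

Part (i) contradicts the rate stated in [21, Theorem 3.2]. It does not affect the global convergence result of that paper.

Next we show that the factor $n$ in Theorem 3.2 cannot be removed over the class of charts treated there. Consider a deterministic method that knows $M$ and $q$ and learns about the charts in *rounds*. In one round it chooses at most $Q$ points $s$ for each $i$, and receives $\gamma_i(s)$, $\gamma_i'(s)$, and $\int_0^s\gamma_i$. All other computation is free. The proof uses the adversary technique of information-based complexity [18].

**Theorem 4.1.** *Fix $Q\ge1$ and an even $n$. There is an $n\times n$ $P$-matrix $M$ with $\chi(M)\le5$ that has the following property. Over all $q$ and all charts with $\Sigma_i=\{0\}$ and curvature bound $1$, every such method needs, in the worst case, at least*
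$$\big(n/2-o(1)\big)\log\log(1/\varepsilon)\qquad(\varepsilon\to0)$$
*rounds to produce $z$ with $\|z-z^*\|\le\varepsilon\|z^*\|$.*

*Proof.* Let $n=2\nu$, and group the unknowns in pairs $(x_j,\tilde x_j)$, $1\le j\le\nu$. We use problems with positive solutions, whose equations are
$$x_j+f_j(x_j)=\tilde x_j+\tilde f_j(\tilde x_j)=\tfrac14(x_{j-1}-\tilde x_{j-1})+\tfrac32\delta_j, \tag{4.2}$$
where $x_0=\tilde x_0=0$. The matrix $M$ is unit lower triangular and $\|M-I\|\le\frac12$. Hence it is a $P$-matrix with $\chi(M)\le5$. For $s\ge0$ the charts are $(s,f_j(s))$ and $(s,\tilde f_j(s))$, so $z^*=x^*$.

Fix a $C^2$ function $\omega$ supported in $[-1,1]$ with
$$\int\omega=0,\qquad\omega(0)=c_0>0,\qquad|\omega|,|\omega'|,|\omega''|\le\tfrac1{10}.$$
Given an integer $J\ge1$, put
$$N=\nu J,\qquad\eta=\frac{c_0}{64QN^2},\qquad\rho_l=\eta^{2^{l+1}-1},\qquad\delta_1=1,\qquad\delta_{j+1}=\delta_j\rho_{J-1}^2 .$$
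Then $\rho_{l+1}=\eta\rho_l^2$ and $\delta_j\rho_J=\delta_{j+1}\rho_0$. Initially every function equals $s/2$, so $x_j=\tilde x_j=\delta_j$. We modify the functions during $N$ rounds without changing earlier answers. Below, $x_j$ and $\tilde x_j$ always denote the solution for the current functions.

Before round $(j-1)J+l+1$, where $0\le l<J$, we maintain three conditions:

- $f_j=\tilde f_j$;
- the functions of all later pairs are unmodified;
- every earlier query point of pair $j$ is at distance at least $h:=\delta_j\rho_l$ from $x_j=\tilde x_j$.

These hold before the first round. Once the method has named the points of the current round, consider the perturbation
$$\theta\,\frac{h^2}{N\delta_j}\,\omega\Big(\frac{s-x_j}{h}\Big),\qquad0\le\theta\le1, \tag{4.3}$$
centered at the value of $x_j$ before the round. By the third condition and $\int\omega=0$, adding it to $f_j$ or $\tilde f_j$ changes no earlier answer. Each perturbation changes a derivative by at most $1/(10N)$, so all the functions keep their slopes in $[0.4,0.6]$. Put $A=c_0h^2/(N\delta_j)$.

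If $l<J-1$ or $j=\nu$, we add (4.3) to both $f_j$ and $\tilde f_j$. As $\theta$ runs over $[0,1]$, the common value $x_j=\tilde x_j$ covers an interval of length at least $A/2$. By (4.2), later pairs do not move.

If $l=J-1$ and $j<\nu$, we add (4.3) to $f_j$ alone. Then $x_{j+1}=\tilde x_{j+1}$ covers an interval of length at least $A/16$, and the pairs after it do not move.

Each pair has at most $2QN$ query points, including those of the current round. In either case we can therefore choose $\theta$ so that the common value in question is at distance at least
$$\frac{A}{64QN}=\delta_j\rho_{l+1}$$
from all query points of its pair. We answer the round with the resulting functions. The three conditions then hold for the next round.

We check that the functions stay in the required class. The perturbations of pair $j$ move $x_j$ and $\tilde x_j$ by at most $\delta_j/10$ in total. The only other move comes from the last perturbation of pair $j-1$, and it is at most $\delta_j/40$. So the solution stays positive with norm below $2$, and the perturbations of pair $j$ are supported in $[\delta_j/2,2\delta_j]$. Their second derivatives sum to at most $1/(10\delta_j)$ in absolute value. Hence (2.1) holds with $\Lambda=1$.

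Suppose now that the method uses fewer than $N$ rounds, and treat its output as the query of round $N$. For the final functions, its error is at least $\delta_\nu\rho_J\ge\eta^{\nu2^{J+1}}$. Thus every $\varepsilon\le\varepsilon_J:=\frac12\eta^{\nu2^{J+1}}$ requires at least $\nu J$ rounds. Since $\log\log(1/\varepsilon_J)=J+o(J)$ as $J\to\infty$, the theorem follows. $\square$

On these problems, the line search of Algorithm 3.1 has bounded length, so one iteration takes a bounded number of rounds with $Q=2$. With $z^0=0$ and $m=n$, Theorem 3.2 therefore matches Theorem 4.1 up to an absolute factor as $\varepsilon\to0$. The lower bound concerns functions known only through evaluations; we do not claim it for the explicit family (1.2).

## 5. Conclusions

For the complementarity problem with $F(x)=Mx+Bx^p+q$ and a $P_0$-matrix $M$, Algorithm 3.1 improves the convergence theorem of [21] in three respects. (1) It is Q-quadratically convergent for all $p\in(0,1)$, including at degenerate solutions, and it has a global linear rate. (2) It needs at most $\log\log(1/\varepsilon)+K$ linear systems, uniformly over bounded sets of $q$ and of starting points. (3) When $M$ is a $P$-matrix, it has a doubly logarithmic iteration bound that depends only on $M$ and $\varepsilon$.

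The condition number $\chi$ can be exponentially large, so these results do not give polynomial running time for general $P$-matrices. We have not optimized the dependence on $\chi$, and we have not tested the method numerically.

## REFERENCES

[1] G. Alefeld and X. Chen, *A regularized projection method for complementarity problems with non-Lipschitzian functions*, Math. Comp., 77 (2008), pp. 379–395.

[2] J. W. Barrett and R. M. Shanahan, *Finite element approximation of a model reaction-diffusion problem with a non-Lipschitz nonlinearity*, Numer. Math., 59 (1991), pp. 217–242.

[3] K. Brenner and C. Cancès, *Improving Newton's method performance by parametrization: The case of the Richards equation*, SIAM J. Numer. Anal., 55 (2017), pp. 1760–1785.

[4] J. V. Burke and S. Xu, *The global linear convergence of a noninterior path-following algorithm for linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 719–734.

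[5] B. Chen and N. Xiu, *A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions*, SIAM J. Optim., 9 (1999), pp. 605–623.

[6] X. Chen, *A superlinearly and globally convergent method for reaction and diffusion problems with a non-Lipschitzian operator*, Computing Suppl., 15 (2001), pp. 79–90.

[7] X. Chen and S. Xiang, *Computation of error bounds for P-matrix linear complementarity problems*, Math. Program., 106 (2006), pp. 513–525.

[8] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[9] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[10] H. Gfrerer and J. V. Outrata, *On a semismooth\* Newton method for solving generalized equations*, SIAM J. Optim., 31 (2021), pp. 489–517.

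[11] B. Jansen, K. Roos, T. Terlaky, and A. Yoshise, *Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems*, Math. Program., 78 (1997), pp. 315–345.

[12] G. Lešaja, *Long-step homogeneous interior-point algorithm for the $P_\ast$-nonlinear complementarity problems*, Yugosl. J. Oper. Res., 12 (2002), pp. 17–48.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[14] L. Qi, D. Sun, and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), pp. 1–35.

[15] J. Renegar, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity, 3 (1987), pp. 90–113.

[16] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

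[17] T. Roubal, *On semilocal convergence of a semismooth\* Newton method*, preprint, arXiv:2611.32177, 2026.

[18] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

[19] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[20] Y. Ye, *Combining binary search and Newton's method to compute real roots for a class of real functions*, J. Complexity, 10 (1994), pp. 271–280.

[21] G. Zhou, L. Caccetta, and K. L. Teo, *A superlinearly convergent method for a class of complementarity problems with non-Lipschitzian functions*, SIAM J. Optim., 20 (2010), pp. 1811–1827.
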